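\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Error Bound for Piecewise-Constant Policies\\
in Risk-Averse Control of Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of a possibly degenerate diffusion whose cost is assessed by a
$g$-evaluation. Ruszczy\'nski and Yao stated that holding the controls constant on intervals of
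length $h^2$ changes the optimal value by $O(h^{1/3})$. We give a short, self-contained proof of
this bound. The coefficients and costs are bounded, Lipschitz in the state, and $1/2$-H\"older in
time. The driver $g(t,z)$ is deterministic, zero at $z=0$, Lipschitz in $z$, and $1/2$-H\"older in
time; it need not be convex or homogeneous. The proof mollifies an exponential of a perturbed value
function, in the state variable only. This also bypasses an incorrect estimate in the original
argument.
\end{abstract}

\section{Introduction}

Coherent measures of risk go back to Artzner \emph{et al.} \cite{ADEH}. In a Brownian filtration,
time-consistent versions of them arise from the backward stochastic differential equations (BSDE)
of Pardoux and Peng \cite{PP}. These $g$-evaluations were investigated by Coquet, Hu, M\'emin and
Peng \cite{CHMP}, Rosazza Gianin \cite{RG}, and Barrieu and El~Karoui \cite{BE}.

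To solve a control problem numerically, one often begins by holding the control constant on
intervals of length $h^2$. For expected costs, Krylov \cite{K} proved that the resulting loss is
$O(h^{1/3})$. Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $O(h^{1/2})$, and Barles
and Jakobsen \cite{BJ} developed an approach through viscosity solutions. Rates for related schemes
were found by Kharroubi, Langren\'e and Pham \cite{KLP}, mainly for drivers independent of $z$, and
by Blessing, Jiang, Kupper and Liang \cite{BJKL} for convex semigroups. For nonlinear expectations,
Dumitrescu, Reisinger and Zhang \cite{DRZ} proved convergence without a rate.

Ruszczy\'nski and Yao \cite[Theorem 6.3]{RY} stated Krylov's bound for coherent $g$-evaluations.
They perturb the system in time and space and mollify its value function in both variables. Risk
aversion creates a real obstacle here: the mollified function must remain \emph{below} its one-step
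risk, while Jensen's inequality for a convex risk measure points the other way. In
\cite[Lemma 5.2]{RY} the discrepancy is controlled by \cite[Corollary 2.10]{RY}, according to which a
Girsanov density $\varGamma$ over one step satisfies $\|\varGamma-1\|_{L^2}=O(h^2)$. However, a
constant kernel $\gamma$ gives $\|\varGamma-1\|_{L^2}^2=e^{|\gamma|^2h^2}-1$, so the true order is $h$.
With this correction, the errors in that argument add up to order $\eps/h$, where $\eps\ge h$ is the
mollification radius, and no convergence follows. We know of no other proof of the theorem.

In this paper we prove the bound by replacing the average of the value function $v$ with the
exponential average $\delta\log(e^{v/\delta}*\varphi_\eps)$. It is as smooth as the ordinary one, and it
passes through a $g$-evaluation at a cost of $K^2\delta$ per unit time, where $K$ is the Lipschitz
constant of $g$. We also work on a single time grid. Perturbation and mollification in time are then
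unnecessary, and so are time regularity of the value function, the dual representation of risk, the
dynamic programming equation of the continuous problem, and a separate argument near the horizon.
Apart from It\^o calculus, we use only existence, uniqueness and comparison for Lipschitz SDE and BSDE.

We assume bounded coefficients and costs, Lipschitz in the state and $1/2$-H\"older in time, and a
deterministic Lipschitz driver that vanishes at $z=0$ and is $1/2$-H\"older in time. Convexity and
homogeneity of the driver, and continuity in the control, are assumed in \cite{RY} but are not needed
here. The time regularity of the driver is used in \cite{RY} without being listed explicitly;
Remark~\ref{r:time} shows that the theorem is false if it is omitted. We do not attempt the sharper
exponent that \cite{JPR} obtain for $g=0$.

Several ingredients are borrowed. Treating perturbations of the state as extra controls, mollifying,
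and concluding by a verification argument is Krylov's method \cite{K}, which \cite{RY} also follow.
Logarithms of sums of exponentials are a familiar way to smooth a maximum \cite{N}, and smoothed maxima
are a classical tool for regularizing subsolutions \cite{HLP}. The exponential case of
Lemma~\ref{l:psi} is a form of the known domination of a Lipschitz driver by the quadratic driver of the
entropic risk measure; for the latter see \cite{BE}. Our contribution is their combination in
Lemma~\ref{l:sub}.

In \S\ref{s:found} we prove the one inequality for $g$-evaluations that we need, and in
\S\ref{s:problem} we state the control problem. The perturbed problem is set up in \S\ref{s:pert} and
its value function is smoothed in \S\ref{s:moll}. The error bound is proved in \S\ref{s:acc}.

\section{Foundations}\label{s:found}

\subsection{Notation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, defined on a complete probability space, and
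let $\Fb=\{\Fc_s\}$ be its augmented filtration. We write $\Fb^s=\{\Fc^s_r\}_{r\ge s}$ for the augmented
filtration of the increments $W_r-W_s$, and $\Eb_s$ for $\Eb[\,\cdot\,|\,\Fc_s]$. Relations between
random variables hold almost surely.

The letter $N$ denotes constants that depend only on the state dimension $n$, on $d$, and on the
constant $K$ in the assumptions below. The letter $C$ denotes constants of the form $Ne^{NT}$. Both may
change from line to line. Sums and products of constants $C$, as well as $CT$, are again bounded by
constants of this form.

\subsection{An Inequality for $g$-Evaluations}

\begin{assumption}\label{a:g}
The driver $g:[0,T]\times\Rb^d\to\Rb$ satisfies, for all values of the arguments,
\[
g(s,0)=0,\qquad |g(s,z)-g(s,z')|\le K|z-z'|,\qquad |g(s,z)-g(r,z)|\le K(1+|z|)\,|s-r|^{1/2}.
\]
\end{assumption}

For a square-integrable $\Fc_r$-measurable $\xi$, the equation
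\begin{equation}\label{bsde}
\dd Y_s=-g(s,Z_s)\dd s+Z_s\dd W_s,\qquad Y_r=\xi,
\end{equation}
has a unique square-integrable adapted solution $(Y,Z)$ \cite{PP}. The $g$-evaluation of $\xi$ is
$\rho_{s,r}[\xi]=Y_s$, $s\le r$. It has the following standard properties. The first is the comparison
theorem \cite{EPQ}, and the others follow from uniqueness.
\begin{itemize}
\item \emph{Monotonicity}: if $\xi\le\xi'$, then $\rho_{s,r}[\xi]\le\rho_{s,r}[\xi']$.
\item \emph{Translation}: $\rho_{s,r}[0]=0$, and $\rho_{s,r}[\xi+\eta]=\rho_{s,r}[\xi]+\eta$ if $\eta$ is
$\Fc_s$-measurable.
\item \emph{Time consistency}: $\rho_{s,r}[\xi]=\rho_{s,\tau}\big[\rho_{\tau,r}[\xi]\big]$ for $s\le\tau\le r$.
\item \emph{Determinism}: if $\xi$ is $\Fc^s_r$-measurable, then $\rho_{s,r}[\xi]$ is a constant.
\end{itemize}
By the first two properties, $Y$ is bounded whenever $\xi$ is. We only evaluate bounded variables.

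\begin{lemma}\label{l:psi}
Let $\psi(y)=y^2$, or $\psi(y)=e^{y/\delta}$ with $\delta>0$. For bounded $\Fc_r$-measurable $\xi,\xi'$
and $s\le r$,
\[
\psi\big(\rho_{s,r}[\xi]-\rho_{s,r}[\xi']\big)\le e^{K^2(r-s)}\,\Eb_s\,\psi(\xi-\xi').
\]
\end{lemma}

\begin{proof}
Let $(P,Q)$ be the difference of the solutions of \eqref{bsde} for $\xi$ and $\xi'$. Both functions
satisfy $\psi''>0$ and $(\psi')^2\le2\psi\psi''$. By It\^o's formula, the drift of $\psi(P)$ is at least
\[
\tfrac12\psi''(P)|Q|^2-K|\psi'(P)|\,|Q|\ \ge\ -\frac{K^2\psi'(P)^2}{2\psi''(P)}\ \ge\ -K^2\psi(P).
\]
As $P$ is bounded and $Q$ is square integrable, $e^{K^2s}\psi(P_s)$ is a submartingale.
\end{proof}

\section{The Control Problem}\label{s:problem}

Let $U\subset\Rb^m$ be a nonempty compact set. The data are Borel functions $b$, $\sigma$, $c$ on
$[0,T]\times\Rb^n\times U$, with values in $\Rb^n$, $\Rb^{n\times d}$, $\Rb$, respectively, and a final
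cost $\varPhi:\Rb^n\to\Rb$.

\begin{assumption}\label{a:data}
Each $\mu\in\{b,\sigma,c,\varPhi\}$ satisfies, for all values of the arguments,
\[
|\mu(s,y,\alpha)|\le K,\qquad
|\mu(s,y,\alpha)-\mu(r,y',\alpha)|\le K\big(|s-r|^{1/2}+|y-y'|\big).
\]
\end{assumption}

Let $\Uc^t$ be the set of $\Fb^t$-progressively measurable processes with values in $U$. A control
$u\in\Uc^t$ and an initial state $X_t=x$ determine the solution of
\begin{equation}\label{sde}
\dd X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,
\end{equation}
and the risk of the cumulative cost,
\[
V^u(t,x)=\rho_{t,T}\bigg[\int_t^Tc(s,X_s,u_s)\dd s+\varPhi(X_T)\bigg].
\]
For $h\in(0,1]$, let $t_i=\min(t+ih^2,T)$, let $k$ be the first index with $t_k=T$, and put
$\varDelta_i=t_{i+1}-t_i\le h^2$. The controls in $\Uc^t$ that are constant on every interval
$[t_i,t_{i+1})$ form the set $\Uc^t_h$. We wish to compare
\[
V(t,x)=\inf_{u\in\Uc^t}V^u(t,x)\qquad\text{and}\qquad V_h(t,x)=\inf_{u\in\Uc^t_h}V^u(t,x).
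\]
In the weak formulation of \cite{RY}, the infima also run over the underlying Brownian space. Our
constants do not depend on that space, so the bound we prove holds in that formulation too.

From now on Assumptions \ref{a:g} and \ref{a:data} are in force, and $t$, $x$, $h$ are fixed.

\section{The Perturbed Problem}\label{s:pert}

Fix $\eps\in(0,1]$, and let $B$ be the closed unit ball of $\Rb^n$. For an $\Fb$-progressively measurable
policy $a=(u,\zeta)$ with values in $U\times B$, and a square-integrable $\Fc_{t_i}$-measurable $\eta$,
define
\begin{gather*}
\dd\widetilde X_s=b(s,\widetilde X_s+\eps\zeta_s,u_s)\dd s
+\sigma(s,\widetilde X_s+\eps\zeta_s,u_s)\dd W_s,\qquad \widetilde X_{t_i}=\eta,\\
J_i(\eta,a)=\rho_{t_i,T}\bigg[\int_{t_i}^Tc(s,\widetilde X_s+\eps\zeta_s,u_s)\dd s
+\varPhi(\widetilde X_T)\bigg].
\end{gather*}
Let $\Ac_i$ consist of the $\Fb^{t_i}$-adapted policies that are constant on every $[t_j,t_{j+1})$,
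$j\ge i$. The value functions
\[
v_i(y)=\inf_{a\in\Ac_i}J_i(y,a),\qquad i=0,\dots,k,
\]
are deterministic and bounded, and $v_k=\varPhi$. For a bounded Borel function $f$, $\alpha\in U$ and
$i<k$, we also define the deterministic one-step risk
\[
S_i^\alpha f(y)=\rho_{t_i,t_{i+1}}\bigg[\int_{t_i}^{t_{i+1}}c(s,X_s,\alpha)\dd s+f(X_{t_{i+1}})\bigg],
\]
where $X$ solves the \emph{unperturbed} equation \eqref{sde} with $u\equiv\alpha$ and $X_{t_i}=y$.

\begin{lemma}\label{l:v}
There is a constant $L=Ne^{NT}>0$ such that:
\begin{itemize}
\item[\textup{(i)}] every $v_i$ is $L$-Lipschitz, and $V_h(t,x)\le v_0(x)+L\eps$;
\item[\textup{(ii)}] $v_i(y-\eps\beta)\le S_i^\alpha\big[v_{i+1}(\,\cdot-\eps\beta)\big](y)$ for all $i<k$,
$y\in\Rb^n$, $\alpha\in U$ and $\beta\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take two initial states $\eta,\eta'$ and two policies $a=(u,\zeta)$, $a'=(u,\zeta')$ with the same $u$
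and with $|\zeta-\zeta'|\le\ell$, a constant. It\^o's formula for $|\widetilde X-\widetilde X'|^2$ and
Gronwall's lemma give
$\Eb_{t_i}|\widetilde X_s-\widetilde X'_s|^2\le C(|\eta-\eta'|+\eps\ell)^2$.
Since $c$ and $\varPhi$ are Lipschitz, the difference of the two cumulative costs obeys a bound of the same
form. Lemma~\ref{l:psi} with $\psi(y)=y^2$ yields
\begin{equation}\label{stab}
|J_i(\eta,a)-J_i(\eta',a')|\le L\big(|\eta-\eta'|+\eps\ell\big).
\end{equation}
The choice $a'=a$, $\ell=0$ gives the Lipschitz bound. The choice $\zeta'=0$, $\ell=1$ gives
$V^u(t,x)\le J_0(x,a)+L\eps$, and $u\in\Uc_h^t$ whenever $a\in\Ac_0$.

(ii) Start at time $t_i$ from $y-\eps\beta$, and use $(\alpha,\beta)$ until $t_{i+1}$. On this interval
$\widetilde X+\eps\beta$ is the process $X$ in the definition of $S_i^\alpha$, so the state reached is
$\eta=X_{t_{i+1}}-\eps\beta$. Given $\theta>0$, partition $\Rb^n$ into countably many cubes $Q_j$ of diameter
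$\theta$. Choose $y_j\in Q_j$ and $a^j\in\Ac_{i+1}$ with $J_{i+1}(y_j,a^j)\le v_{i+1}(y_j)+\theta$, and
continue with $a^j$ on the event $\{\eta\in Q_j\}$. This defines a policy $a\in\Ac_i$.

The event $\{\eta\in Q_j\}$ lies in $\Fc_{t_{i+1}}$, and on it $a$ and $a^j$ generate the same trajectory
and cost from $\eta$. Hence, by Lemma~\ref{l:psi} with $\psi(y)=y^2$, \eqref{stab} and (i), we have on this
event
\[
J_{i+1}(\eta,a)=J_{i+1}(\eta,a^j)\le J_{i+1}(y_j,a^j)+L\theta\le v_{i+1}(\eta)+(2L+1)\theta.
\]
Time consistency, translation and monotonicity now give
\begin{align*}
v_i(y-\eps\beta)\le J_i(y-\eps\beta,a)
&=\rho_{t_i,t_{i+1}}\bigg[\int_{t_i}^{t_{i+1}}c(s,X_s,\alpha)\dd s+J_{i+1}(\eta,a)\bigg]\\
&\le S_i^\alpha\big[v_{i+1}(\,\cdot-\eps\beta)\big](y)+(2L+1)\theta,
\end{align*}
and we let $\theta\downarrow0$.
\end{proof}

\section{Exponential Mollification of the Value Function}\label{s:moll}

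Fix a smooth probability density $\varphi$ on $\Rb^n$, supported in $B$ and depending only on $n$. Put
$\delta=L\eps$, and define $w_i$ by
\begin{equation}\label{w}
e^{w_i(y)/\delta}=\int_Be^{v_i(y-\eps\beta)/\delta}\,\varphi(\beta)\dd\beta,\qquad i=0,\dots,k.
\end{equation}

\begin{lemma}\label{l:w}
The functions $w_i$ are smooth, $|w_i-v_i|\le\delta$, and $|D^jw_i|\le C\eps^{1-j}$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:v}(i), $|v_i(y-\eps\beta)-v_i(y)|\le\delta$ for $\beta\in B$. Thus $|w_i-v_i|\le\delta$, and
the function $G=e^{w_i/\delta}$ satisfies $e^{v_i(y-\eps\beta)/\delta}\le e^2G(y)$. Differentiating the
convolution \eqref{w}, we get for $j\le3$
\[
|D^jG(y)|=\eps^{-j}\bigg|\int_Be^{v_i(y-\eps\beta)/\delta}D^j\varphi(\beta)\dd\beta\bigg|\le N\eps^{-j}G(y).
\]
A derivative of $\log G$ of order $j$ is a linear combination of products of ratios $\partial^\nu G/G$ whose
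orders $|\nu|$ add up to $j$. Therefore $|D^jw_i|\le N\delta\eps^{-j}=NL\eps^{1-j}$.
\end{proof}

The next lemma is the reason for taking exponentials.

\begin{lemma}\label{l:sub}
For all $i<k$, $y\in\Rb^n$ and $\alpha\in U$, we have $w_i(y)\le S_i^\alpha w_{i+1}(y)+K^2\delta\varDelta_i$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:psi}, with the exponential $\psi$, to the two random variables whose risks are
$S_i^\alpha[v_{i+1}(\,\cdot-\eps\beta)](y)$ and $S_i^\alpha w_{i+1}(y)$. Their running costs cancel, and both
are independent of $\Fc_{t_i}$. Together with Lemma~\ref{l:v}(ii), this gives
\[
\exp\frac{v_i(y-\eps\beta)-S_i^\alpha w_{i+1}(y)}{\delta}
\le e^{K^2\varDelta_i}\,\Eb\exp\frac{v_{i+1}(X_{t_{i+1}}-\eps\beta)-w_{i+1}(X_{t_{i+1}})}{\delta}.
\]
Integrate against $\varphi(\beta)\dd\beta$. By \eqref{w}, the left side becomes
$\exp\big((w_i(y)-S_i^\alpha w_{i+1}(y))/\delta\big)$. On the right, the exponential integrates to $1$ for
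every value of $X_{t_{i+1}}$, again by \eqref{w}. Take logarithms.
\end{proof}

\section{Accuracy of Piecewise-Constant Policies}\label{s:acc}

For $i<k$, with $b$, $\sigma$, $c$ evaluated at $(s,y,\alpha)$, let
\[
H_i(s,y,\alpha)=c+b^\top Dw_{i+1}(y)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top D^2w_{i+1}(y)\big)
+g\big(s,\sigma^\top Dw_{i+1}(y)\big).
\]
By Lemma~\ref{l:w} and the two assumptions, $H_i$ is bounded and
\begin{equation}\label{H}
|H_i(s,y,\alpha)-H_i(r,y',\alpha)|\le C\eps^{-2}\big(|s-r|^{1/2}+|y-y'|\big).
\end{equation}

\begin{lemma}\label{l:step}
Let $X$ solve \eqref{sde} on $[t_i,t_{i+1}]$, with any $\Fb$-progressively measurable control $u$ and any
square-integrable $\Fc_{t_i}$-measurable initial state. Then
\[
\bigg|\,\rho_{t_i,t_{i+1}}\bigg[\int_{t_i}^{t_{i+1}}\!\big(c(s,X_s,u_s)-H_i(t_i,X_{t_i},u_s)\big)\dd s
+w_{i+1}(X_{t_{i+1}})\bigg]-w_{i+1}(X_{t_i})\bigg|\le Ch\eps^{-2}\varDelta_i.
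\]
\end{lemma}

\begin{proof}
By It\^o's formula, the bounded processes
\[
Y_s=w_{i+1}(X_s)+\int_{t_i}^s(c-H_i)(r,X_r,u_r)\dd r,\qquad Z_s=\sigma(s,X_s,u_s)^\top Dw_{i+1}(X_s)
\]
satisfy the differential equation in \eqref{bsde}. Hence
$\rho_{t_i,t_{i+1}}[Y_{t_{i+1}}]=w_{i+1}(X_{t_i})$; this identity is also used in \cite{RY}. The variable
evaluated in the statement differs from $Y_{t_{i+1}}$ by
\[
R=\int_{t_i}^{t_{i+1}}\big(H_i(s,X_s,u_s)-H_i(t_i,X_{t_i},u_s)\big)\dd s.
\]
As $b$ and $\sigma$ are bounded and $h\le1$, we have $\Eb_{t_i}|X_s-X_{t_i}|^2\le Nh^2$. By \eqref{H} and the
Cauchy--Schwarz inequality, $\Eb_{t_i}R^2\le(Ch\eps^{-2}\varDelta_i)^2$. Lemma~\ref{l:psi} with $\psi(y)=y^2$
completes the proof.
\end{proof}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:g} and \ref{a:data}, for all $t\in[0,T]$, $x\in\Rb^n$ and $h\in(0,1]$,
\[
0\le V_h(t,x)-V(t,x)\le Ne^{NT}h^{1/3},
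\]
where $N$ depends only on $(K,n,d)$.
\end{theorem}

\begin{proof}
The first inequality holds because $\Uc^t_h\subset\Uc^t$. For the second, choose $\eps=h^{1/3}$, so that
$h\eps^{-2}=\eps$.

\emph{Step 1: Constant controls.} In Lemma~\ref{l:step}, take $u\equiv\alpha$ and $X_{t_i}=y$. The integral of
$H_i$ is then the constant $\varDelta_iH_i(t_i,y,\alpha)$. By Lemma~\ref{l:sub} and translation, for all
$y\in\Rb^n$ and $\alpha\in U$,
\begin{equation}\label{const}
w_i(y)\le S_i^\alpha w_{i+1}(y)+K^2\delta\varDelta_i
\le w_{i+1}(y)+\varDelta_iH_i(t_i,y,\alpha)+C\eps\varDelta_i.
\end{equation}

\emph{Step 2: Arbitrary controls.} Let $u\in\Uc^t$, and let $X$ solve \eqref{sde} with $X_t=x$. Substitute
$y=X_{t_i}$ and $\alpha=u_s$ in \eqref{const}, and average over $s\in[t_i,t_{i+1}]$:
\[
\int_{t_i}^{t_{i+1}}H_i(t_i,X_{t_i},u_s)\dd s\ge w_i(X_{t_i})-w_{i+1}(X_{t_i})-C\eps\varDelta_i.
\]
The right side is $\Fc_{t_i}$-measurable. Inserting this in Lemma~\ref{l:step}, and using monotonicity and
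translation, we obtain
\begin{equation}\label{any}
w_i(X_{t_i})\le\rho_{t_i,t_{i+1}}\bigg[\int_{t_i}^{t_{i+1}}c(s,X_s,u_s)\dd s+w_{i+1}(X_{t_{i+1}})\bigg]
+C\eps\varDelta_i.
\end{equation}

\emph{Step 3: Iteration.} Monotonicity, translation and time consistency allow us to chain \eqref{any} over
$i=0,\dots,k-1$. Since $w_k\le\varPhi+\delta$, the result is
\[
w_0(x)\le V^u(t,x)+\delta+CT\eps.
\]
By Lemmas \ref{l:v}(i) and \ref{l:w}, $V_h(t,x)\le v_0(x)+\delta\le w_0(x)+2\delta$. Consequently
$V_h(t,x)\le V^u(t,x)+Ch^{1/3}$, and it remains to take the infimum over $u$.
\end{proof}

\begin{remark}\label{r:time}
Assumption 4.2 of \cite{RY} imposes $1/2$-H\"older continuity in time on a generic function
$\mu(t,x,z,\alpha)$. The driver is missing from the list of functions that $\mu$ stands for, but it is the only
one that depends on $z$, and the proof of \cite[Lemma 6.2]{RY} applies the condition to it. We therefore read
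the condition as covering $g$; the last inequality of Assumption~\ref{a:g} is a weaker form of it. With this
reading, Theorem~\ref{t:main} contains \cite[Theorem 6.3]{RY}.

Without any such condition the assertion fails. Take $n=d=T=1$, $U=[-1,1]$, $b=c=0$, $\sigma=\alpha$, and
$\varPhi(y)=\max(-1,\min(y,1))$, so that $|\varPhi(y)-y|\le y^2/4$. Let $t=x=0$, let $h^{-2}$ be an integer, and
put $g(s,z)=\kappa(s)z$, where $\kappa=1$ on the first half of each grid interval and $\kappa=-1$ on the second.
This driver is linear in $z$, and all the other hypotheses hold with $K=1$. By Girsanov's theorem, $\rho_{0,1}$
is the expectation under a measure for which $W'_s=W_s-\int_0^s\kappa(r)\dd r$ is a Brownian motion, and
\[
X_1=\int_0^1\kappa(s)u_s\dd s+\int_0^1u_s\dd W'_s.
\]
For $u\in\Uc^0_h$ the first integral vanishes, so under that measure $X_1$ has mean $0$ and second moment at
most $1$. Thus $V_h(0,0)\ge-1/4$. For $u=-\kappa$ the mean is $-1$ and the second moment is $2$, so
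$V(0,0)\le-1/2$. The gap is at least $1/4$, however small $h$ is.
\end{remark}

\end{document}
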